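# Variance Reduction without Likelihood Ratios under Decision-Dependent Markovian Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the sample complexity of nonconvex composite optimization along one trajectory of a Markov chain whose unknown kernel depends smoothly on the decision. In this model two decisions cannot be compared on a common sample, and existing guarantees are of order $\varepsilon^{-4}$ or worse. Suppose the kernel has $p\ge2$ bounded derivatives, bounded Fisher information, and mixing time at most $\tau$. We give a projection-free method that reaches expected generalized Frank–Wolfe gap $\varepsilon$ in
$$\widetilde O\big(\tau^{3/2}\varepsilon^{-3}+\tau^{1+1/p}\varepsilon^{-3-1/p}\big)$$
transitions. For analytic kernels, including Gibbs and softmax kernels, this is $\widetilde O(\tau^{3/2}\varepsilon^{-3})$. The method needs no resets, scores, or importance weights, and it deploys only feasible decisions. A variant attains the same rate without knowing any problem constant. We prove a matching lower bound for all randomized algorithms and every $p$, with bounded noise and a fully observed state. For analytic kernels the lower bound holds even when all likelihood ratios are supplied.

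## 1. Introduction

Our subject is the problem
$$\min_{x\in\mathcal X}\ F(x):=f(x)+h(x),\qquad \nabla f(x)=\mathbb E_{z\sim\pi_x}[H(x;z)].\tag{1}$$
The set $\mathcal X\subset\mathbb R^n$ is compact and convex, $h$ is convex, and $f$ may be nonconvex. Data come from a system that reacts to the optimizer. Deploying $y\in\mathcal X$ moves the state from $z$ to $z'\sim P_y(z,\cdot)$, and $\pi_y$ is the stationary law of $P_y$. The kernels are unknown and the system cannot be restarted. This is the standard model of stochastic approximation with decision-dependent Markov noise [2, 3, 4].

For a fixed kernel, Peng [1] obtains an $\varepsilon^{-3}$ rate with a variance-reduced conditional-gradient method. That paper names decision-dependent kernels as its first limitation, and it asks for information-theoretic lower bounds in the mixing time for the Frank–Wolfe gap. We ask whether variance reduction survives when the decision drives the chain, and what it then costs. Table 1 gives the answer.

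**Table 1.** Sample complexities, omitting logarithms and other problem constants. Squared stationarity measures are converted to unsquared ones. Assumptions and measures differ between rows. Our lower bounds hold in the range stated in Theorem 5.5.

| Sampling | Method | Complexity | Reference |
|---|---|---|---|
| fixed kernel | projection-free | $\tau^{5/2}\varepsilon^{-3}+\tau^5\varepsilon^{-2}$ | [1] |
| independent draws from $\pi_x$, known scores | projection-free | $\varepsilon^{-3}$ | [10] |
| Lipschitz kernel $P_x$ | projection-free | $\varepsilon^{-5}$ | [3] |
| Lipschitz kernel $P_x$ | SGD, unconstrained | $\tau^2\varepsilon^{-4}$ | [4] |
| $C^p$ kernel $P_x$ | **projection-free, minimax** | $\tau^{3/2}\varepsilon^{-3}+\tau^{1+1/p}\varepsilon^{-3-1/p}$ | Theorems 5.3, 5.5 |
| analytic kernel $P_x$ | **projection-free, minimax** | $\tau^{3/2}\varepsilon^{-3}$ | Theorems 5.3, 5.5 |

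There are two difficulties. The first is visible in the identity
$$\nabla f(x^+)-\nabla f(x)=\pi_{x^+}\big[H(x^+;\cdot)-H(x;\cdot)\big]+(\pi_{x^+}-\pi_x)H(x;\cdot).\tag{2}$$
Evaluating two iterates on one state estimates only the first term. Sampling separately at $x$ and $x^+$ estimates the second with noise that does not shrink with the step. The second difficulty is that a stationary law can amplify a perturbation of its kernel by a factor $\tau$.

The conditional-gradient step itself resolves the first difficulty. It covers a small fraction $\eta$ of a chord that lies entirely in $\mathcal X$. We deploy a few points on a longer initial piece of that chord, of relative length $r$, and interpolate back to the step. The noise is then of order $\eta/r$, up to logarithms.

For the second difficulty, we continue the kernel to complex values of the chord parameter $s$. Since the score has mean zero, the norm of the continued kernel is $1+O(|s|^2)$. The stationary law is therefore close to a low-degree polynomial on the scale $\tau^{-1/2}$, whereas the usual perturbation series gives only $\tau^{-1}$.

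The lower bound shows that this scale is exact. Its hard instance contains a long sequence of hidden stages. The chain senses the current stage from a small displacement of the decision, and then emits a weak signal about the next one.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 describes the method, Section 5 states the results, and Section 6 concludes. Proofs are in the appendices.

## 2. Related Work

**Optimization with Markovian data.** For fixed kernels, Dorfman and Levy [6] adapt to an unknown mixing time, Sun and Wei [7] obtain variance reduction without constraints, and Peng [1] treats the composite projection-free case. Decision-dependent kernels are analyzed in [2, 3, 4, 5] without recursive variance reduction. Those papers assume less smoothness of the kernel than we do. Theorem 5.5 shows that each improvement in our exponent of $\varepsilon$ requires the additional smoothness.

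**Variance reduction under distribution shift.** Our outer loop is SPIDER [8] in its conditional-gradient form [9]. Earlier methods estimate the second term of (2) from derivatives of the log-density [10] or from importance weights [11]. Paczolay et al. [12] prove black-box lower bounds of order $\varepsilon^{-4}$ for one-policy feedback and $\varepsilon^{-3}$ for coupled two-policy feedback. Our results show that smoothness of an unknown kernel can replace coupling.

**Extrapolation and finite differences.** The closest algorithmic idea is implicit gradient transport [13], which queries beyond the current iterate. Cutkosky and Mehta [14] use it to reach $\varepsilon^{-7/2}$ for unconstrained objectives with Lipschitz Hessian and independent samples. High-order difference formulas in stochastic approximation go back to Fabian [15].

**Perturbation of Markov chains.** Taylor expansions of stationary laws are classical [16]. The mean-zero property of scores is also known to improve horizon factors in policy-gradient bounds [17]. Lemma 5.1 obtains a square-root gain for all Taylor coefficients at once.

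**Lower bounds.** We borrow zero-chains from Carmon et al. [18] and a smoothed progress indicator from Arjevani et al. [19]. Chen et al. [20] use stagewise relative-entropy bounds with secrets of logarithmic dimension to prove an $\widetilde\Omega(\varepsilon^{-3})$ bound for independent samples. In our construction the kernel selects the stage, which produces the additional factors $\sqrt\tau$ and $(\tau/\varepsilon)^{1/p}$.

## 3. Assumptions and Preliminaries

**Notation.** Vectors carry the Euclidean norm, and $\log=\log_2$. The state space $\mathcal Z$ is standard Borel. For a signed or complex measure $\nu$ we write $\|\nu\|=|\nu|(\mathcal Z)$ and $\nu\varphi=\int\varphi\,d\nu$. For a kernel $Q$ we write $\|Q\|=\sup_z\|Q(z,\cdot)\|$, a submultiplicative norm. When $p=\infty$, we read $a^{1/p}=1$ for $a>0$ and $a^p=0$ for $0\le a<1$.

**Assumption 3.1 (Problem structure).** The set $\mathcal X$ is compact and convex with diameter at most $D$. The function $h$ is closed, convex, and finite on $\mathcal X$, and $f$ is continuously differentiable. The initial point satisfies $F(x_0)-\min_{\mathcal X}F\le\Delta$.

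**Assumption 3.2 (Gradient oracle).** For all $x,y\in\mathcal X$ and $z\in\mathcal Z$,
$$\pi_xH(x;\cdot)=\nabla f(x),\qquad \|H(x;z)-\nabla f(x)\|\le\sigma,\qquad \|H(x;z)-H(y;z)\|\le L\|x-y\|.$$

**Assumption 3.3 (Mixing).** There is an integer $\tau\ge1$ such that $d_{\rm TV}(P_x^\tau(z,\cdot),\pi_x)\le1/4$ for all $x$ and $z$.

It follows that $d_{\rm TV}(P_x^k(z,\cdot),\pi_x)\le2^{-\lfloor k/\tau\rfloor}$ [22, Section 4.5]. These assumptions are the decision-dependent versions of those in [1], without the bound on $\|\nabla f\|$. We add one more.

**Assumption 3.4 (Kernel smoothness of order $p$).** Let $p\in\{2,3,\dots\}\cup\{\infty\}$ and $\kappa\ge1$. For all $x,v\in\mathcal X$, the curve $P_s:=P_{x+s(v-x)}$, $s\in[0,1]$, is $C^p$ in the kernel norm, and:

- (a) $\|\partial_s^kP_s\|\le k!\,\kappa^k$ for every integer $1\le k\le p$;
- (b) $\partial_sP_s(z,dz')=S_s(z,z')P_s(z,dz')$, where $\sup_z\int S_s(z,z')^2P_s(z,dz')\le\kappa^2$.

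Part (b) bounds the Fisher information of one transition. The algorithm never sees the score $S_s$.

**Example (Gibbs and softmax kernels).** Let $P_x(z,dz')\propto e^{\langle x,\phi(z,z')\rangle}Q(z,dz')$, with $Q$ and $\phi$ unknown and $\|\phi\|\le\phi_0$. Around any point of a chord, $P_s$ extends analytically to a complex disc of radius $1/(3\phi_0D)$. Its norm there is at most $e^{1/3}/(2-e^{1/3})<7/3$. Cauchy's estimates give (a) with $p=\infty$ and $\kappa=\max\{1,7\phi_0D\}$. The score is the centered version of $\langle v-x,\phi\rangle$, which gives (b).

**Oracle and stationarity measure.** As in [1], we use the composite linear minimization oracle and the generalized Frank–Wolfe gap:
$$\operatorname{LMO}(g)=\operatorname*{arg\,min}_{v\in\mathcal X}\{\langle g,v\rangle+h(v)\},\qquad \mathcal G(x)=\max_{v\in\mathcal X}\{\langle\nabla f(x),x-v\rangle+h(x)-h(v)\}.$$

**Algorithms.** An algorithm with *budget* $N$ knows $\mathcal X$ and $h$, and it may be randomized and adaptive. It makes at most $N$ deployments. Each one selects $y\in\mathcal X$, advances the chain by one step of $P_y$, and reveals the new state. It also makes at most $N$ evaluations of $H$ at pairs in $\mathcal X\times\mathcal Z$ of its choice. It then outputs a point of $\mathcal X$. The initial state is arbitrary.

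## 4. The Proposed Algorithm

### 4.1 Gradient Estimation Mechanism: Interpolation along the Chord

A *burst at $y$* deploys $y$ for $B$ consecutive transitions and returns the last state.

Let $\xi_0,\dots,\xi_m$ be the zeros of the Chebyshev polynomial of degree $m+1$, mapped to $[0,1]$. Let $\ell_0,\dots,\ell_m$ be their Lagrange polynomials. For $0<\eta\le r\le1$, define
$$\omega_i=\ell_i(\eta/r)-\ell_i(0),\qquad W=2m^2\big(1+\ln(m+1)\big),\qquad \bar L=LD+\sigma W/r.$$
Given $x,v\in\mathcal X$, put $x^+=x+\eta(v-x)$. Obtain $z^+$ from a burst at $x^+$, and obtain $z_i$ from a burst at $x+r\xi_i(v-x)$ for $i=0,\dots,m$. All these points are feasible. Our estimate of (2) is
$$\widehat d(x,v)=H(x^+;z^+)-H(x;z^+)+\sum_{i=0}^m\omega_iH(x;z_i).\tag{3}$$
The first argument of $H$ stays at $x$ throughout the sum. Hence the method needs no higher-order smoothness of $H$ or $f$.

### 4.2 The Conditional-Gradient Loop

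**Algorithm 1 (Chord-CG).** The inputs are $x_0$ and $(b,m,B,r,\eta,T)$. For $t=0,\dots,T-1$:

1. If $b$ divides $t$, let $g_t$ be the average of $H(x_t;z)$ over $b^2$ bursts at $x_t$.
2. Otherwise, let $g_t$ be $g_{t-1}$ plus the average of $b$ successive draws of $\widehat d(x_{t-1},v_{t-1})$.
3. Choose $v_t\in\operatorname{LMO}(g_t)$ and set $x_{t+1}=x_t+\eta(v_t-x_t)$.

The output $\widehat x$ is drawn uniformly from $x_0,\dots,x_{T-1}$.

**Tuned parameters.** Choose each left-hand side below, in order, as the smallest power of two satisfying its inequality:
$$\begin{gathered}b\ge\frac{5\sigma D}{\varepsilon},\qquad m\ge\log(80b),\qquad B\ge m\tau,\\ \frac1r\ge\kappa\max\big\{48\sqrt\tau,\ (128b\tau)^{1/p}\big\},\qquad \frac1\eta\ge\frac{b\bar L}{\sigma},\qquad T\ge\frac{2\Delta}{\eta\varepsilon}.\end{gathered}\tag{4}$$
These choices give $\eta\le r/(bW)\le r$.

## 5. Convergence and Sample Complexity

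Assumptions 3.1–3.4 hold throughout this section. Set $R=1/(24\kappa\sqrt\tau)$.

### 5.1 The Stationary Law along a Chord

**Lemma 5.1 (Polynomial approximation, proof in Appendix A).** Fix $x,v\in\mathcal X$ and write $\pi_s=\pi_{x+s(v-x)}$. There are signed measures $\nu_0=\pi_0,\nu_1,\nu_2,\dots$ such that, for all $m\ge0$ and $0\le s\le R/2$,
$$\Big\|\pi_s-\sum_{j=0}^ms^j\nu_j\Big\|\le8(s/R)^{m+1}+8\tau(\kappa s)^p.$$

The two errors on the right produce the two terms of the final rate.

### 5.2 Conditional Moments of the Chord Estimator

**Lemma 5.2 (Size and bias, proof in Appendix B).** Suppose $\eta\le r\le R/2$, $m\ge2$, and $B\ge m\tau$. Put $\delta=10\cdot2^{-m}+16\tau(\kappa r)^p$. For all $x,v\in\mathcal X$ and every starting state,
$$\|\widehat d(x,v)\|\le\eta\bar L\quad\text{surely},\qquad \big\|\mathbb E\,\widehat d(x,v)-\big(\nabla f(x^+)-\nabla f(x)\big)\big\|\le\delta\eta\bar L.$$
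Moreover, $\|\nabla f(x+s(v-x))-\nabla f(x)\|\le s\bar L$ for $0\le s\le r$.

Thus (3) scales with the step, just as a common-sample difference does.

### 5.3 Complexity of the Tuned Variant

**Theorem 5.3 (Upper bound, proof in Appendix C).** Let $0<\varepsilon\le\min\{\Delta,\sigma D\}$. With the parameters (4), Algorithm 1 satisfies $\mathbb E\,\mathcal G(\widehat x)\le\varepsilon$. Its number of transitions $N_\varepsilon$ is deterministic, and
$$N_\varepsilon=\widetilde O\left(\frac{\tau\sigma D^2\Delta}{\varepsilon^3}\Big[LD+\kappa\sigma\sqrt\tau+\kappa\sigma\Big(\frac{\tau\sigma D}{\varepsilon}\Big)^{1/p}\Big]\right).$$
The hidden factor is at most an absolute constant times $\log^5(2\sigma D/\varepsilon)$. The algorithm evaluates $H$ at most $N_\varepsilon$ times and calls the LMO $O(D\Delta\bar L/\varepsilon^2)$ times.

The bound depends on neither the dimension nor the number of states.

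### 5.4 Complexity of the Oblivious Variant

**Theorem 5.4 (No problem constants needed, proof in Appendix C).** There is an algorithm with budget $N$ that uses none of $\tau,\kappa,p,L,\sigma,D,\Delta$ and has the following property. For every $\varepsilon$ as in Theorem 5.3 with $N\ge4N_\varepsilon\log^{12}N$, its output has expected gap at most $2\varepsilon$.

The proof uses grid search with validation, as Attia and Koren [21] do for independent samples.

### 5.5 Minimax Optimality

**Theorem 5.5 (Lower bound, proof in Appendix D).** For each $p\in\{2,3,\dots\}\cup\{\infty\}$ there are constants $c,C>0$ with the following property. Let $\kappa\ge1$, an integer $\tau\ge3$, and $\varepsilon>0$ satisfy $\kappa^2\tau\le c/\varepsilon$. If $p=\infty$, assume also that $\kappa^2\tau\ge C\log(1/\varepsilon)$. Then every algorithm with budget
$$N\le\frac{c\,\kappa\tau}{\varepsilon^3\log^{3/2}(1/\varepsilon)}\Big[\sqrt\tau+\Big(\frac\tau\varepsilon\Big)^{1/p}\Big]$$
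has expected gap greater than $\varepsilon$ on some instance of Assumptions 3.1–3.4. The instance has $h=0$, $D=L=\sigma=\Delta=1$, and dimension polynomial in $1/\varepsilon$.

For $p=\infty$, the conclusion also holds when the algorithm is given all likelihood ratios $dP_x(z,\cdot)/dP_{x'}(z,\cdot)$.

In this range, Theorems 5.3 and 5.5 identify the minimax complexity as
$$\boxed{\ \widetilde\Theta\Big(\kappa\,\tau^{3/2}\varepsilon^{-3}+\kappa\,\tau^{1+1/p}\varepsilon^{-3-1/p}\Big).\ }$$
In particular, likelihood ratios improve the worst-case complexity for analytic kernels by at most logarithmic factors.

### 5.6 Scope and Limitations

The bounds match in $(\tau,\kappa,\varepsilon)$ when the other constants equal one. We have not optimized the logarithms.

Without Assumption 3.4(b), Theorem 5.3 still holds with $\sqrt\tau$ replaced by $2\tau$, both in the bound and in (4). This is shown at the end of Appendix A. It gives $\widetilde O(\tau^2\varepsilon^{-3})$ for every kernel that is affine in the decision. We do not prove a matching lower bound for this larger class.

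## 6. Conclusions

Variance reduction is possible on a single trajectory that the optimizer itself steers, with no model of the dynamics. The smoothness of the kernel determines the exponent of $\varepsilon$. For analytic kernels with bounded Fisher information, the optimal exponents are $3$ in $1/\varepsilon$ and $3/2$ in the mixing time.

**Limitations.** We assume uniform ergodicity and bounded noise. As in [3, 4], the stationary mean of the oracle must be the true gradient. Average-reward policy gradients with truncated traces satisfy this only approximately.

**Outlook.** It would be useful to extend Lemma 5.1 to chains satisfying a drift condition, which would cover unbounded queues. Another question is what the same interpolation achieves when only loss values are observed.

## Appendix A. Proof of Lemma 5.1

*Step 1: the complex kernel.* Let $Q_k=\partial_s^kP_s|_{s=0}/k!$. For complex $s$ with $|s|\le12R=1/(2\kappa\sqrt\tau)$, define
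$$\widetilde P_s=\sum_{0\le k<p}s^kQ_k.$$
Each $P_s(z,\cdot)$ has mass one, so $S_0(z,\cdot)$ has mean zero under $P_0(z,\cdot)$. By Cauchy–Schwarz,
$$\|P_0+sQ_1\|=\sup_z\int|1+sS_0(z,z')|\,P_0(z,dz')\le\sqrt{1+\kappa^2|s|^2}.$$
Since $\kappa|s|\le1/2$, the terms with $k\ge2$ have total norm at most $2\kappa^2|s|^2$. Therefore
$$\|\widetilde P_s\|\le1+\tfrac52\kappa^2|s|^2\le1+\frac5{8\tau},\qquad\text{and so}\qquad\|\widetilde P_s^{\,j}\|\le e^{5/8}<2\quad(0\le j\le\tau).\tag{5}$$
For real $s\in[0,12R]$, Taylor's theorem gives $\|P_s-\widetilde P_s\|\le(\kappa s)^p$. Telescoping the difference of powers and using (5), we obtain
$$\|P_s^\tau-\widetilde P_s^{\,\tau}\|\le2\tau(\kappa s)^p.\tag{6}$$

*Step 2: an analytic surrogate.* The map $s\mapsto\widetilde P_s^{\,\tau}-P_0^\tau$ is analytic, vanishes at $0$, and has norm at most $3$ on $|s|\le12R$. By the Schwarz lemma for Banach-valued maps, its norm is at most $1/4$ on $|s|\le R$.

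Let $\Pi$ be the kernel whose rows all equal $\pi_0$. Assumption 3.3 gives $\|P_0^\tau-\Pi\|\le1/2$. Hence $A(s):=\widetilde P_s^{\,\tau}-\Pi$ has norm at most $3/4$ on $|s|\le R$. On that disc,
$$\widetilde\pi(s):=\pi_0(I-A(s))^{-1}=\sum_{j\ge0}s^j\nu_j$$
is analytic and has norm at most $4$. Cauchy's estimates give $\|\nu_j\|\le4R^{-j}$. Also $\nu_0=\pi_0$, because $\pi_0A(0)=0$. For $0\le s\le R/2$, the terms with $j>m$ have total norm at most $8(s/R)^{m+1}$.

*Step 3: comparison.* From $\pi_sP_s^\tau=\pi_s$ and $\pi_s\Pi=\pi_0$ we get
$$\pi_s(I-A(s))=\pi_0+\pi_s\big(P_s^\tau-\widetilde P_s^{\,\tau}\big).$$
Multiplying by $(I-A(s))^{-1}$ and applying (6) gives $\|\pi_s-\widetilde\pi(s)\|\le8\tau(\kappa s)^p$. ∎

*Without Assumption 3.4(b).* Take $R=1/(48\kappa\tau)$ instead. On $|s|\le12R$ we have $\|\widetilde P_s\|\le1+2\kappa|s|\le1+1/(2\tau)$, so the bound on powers in (5) remains true. The rest of Appendices A–C is unchanged.

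## Appendix B. Proof of Lemma 5.2

We use two classical facts [23].

- The Chebyshev nodes satisfy $\sum_i|\ell_i(t)|\le1+\frac2\pi\ln(m+1)$ for $t\in[0,1]$.
- By Markov's inequality, $\max_{[0,1]}|q'|\le2m^2\max_{[0,1]}|q|$ for every polynomial $q$ of degree at most $m$.

Applying them to $q=\sum_i\operatorname{sign}(\omega_i)\ell_i$ gives
$$\sum_i|\omega_i|=q(\eta/r)-q(0)\le W\eta/r.\tag{7}$$
Lagrange interpolation gives, for every polynomial $q$ of degree at most $m$,
$$\sum_i\omega_i\,q(r\xi_i)=q(\eta)-q(0).\tag{8}$$
In particular $\sum_i\omega_i=0$.

*Size.* Put $\varphi(z)=H(x;z)-\nabla f(x)$, so that $\|\varphi\|\le\sigma$ and $\pi_0\varphi=0$. The sum in (3) equals $\sum_i\omega_i\varphi(z_i)$. By (7),
$$\|\widehat d\|\le\eta LD+\sigma W\eta/r=\eta\bar L.$$

*Bias.* Given the past, each burst ends within total variation distance $2^{-m}$ of its stationary law. Replacing the burst laws by the stationary laws thus changes $\mathbb E\widehat d$ by at most $2\cdot2^{-m}\eta\bar L$. By (2), the remaining error is $\sum_i\omega_i\pi_{r\xi_i}\varphi-\pi_\eta\varphi$.

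Lemma 5.1 writes $\pi_s\varphi=q(s)+\mathrm{rem}(s)$, where $q$ is a vector polynomial of degree at most $m$ with $q(0)=0$. For $0\le s\le r$,
$$\|\mathrm{rem}(s)\|\le\sigma\delta_0\,s/r,\qquad\delta_0:=4\cdot2^{-m}+8\tau(\kappa r)^p.$$
The polynomial cancels by (8). By (7), what is left has norm at most $\sigma\delta_0(W+1)\eta/r\le2\delta_0\eta\bar L$. The two errors add up to $\delta\eta\bar L$.

*Curvature.* Lemma 5.1 with degree zero gives
$$\|\pi_s-\pi_0\|\le8s/R+8\tau\kappa^2s^2\le9s/R\le Ws/r.$$
Inserting this into (2) proves the last claim. ∎

## Appendix C. Proofs of the Upper Bounds

### C.1 Proof of Theorem 5.3

The choices (4) satisfy the hypotheses of Lemma 5.2. They also give $\delta\le1/(4b)$ and $\eta\bar L\le\sigma/b$.

*Estimation error.* Let $e_t=g_t-\nabla f(x_t)$, and unroll the recursion to the last multiple of $b$. Then $e_t$ is a sum of $b^2$ weighted errors from Step 1 and fewer than $b^2$ weighted errors from Step 2. Split each one into its conditional mean given the past and a martingale difference.

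Each martingale difference has second moment at most $\sigma^2/b^4$. The conditional means from Step 1 have total norm at most $2^{1-m}\sigma\le\delta\sigma$. Those from Step 2 have total norm at most $b\delta\eta\bar L\le\delta\sigma$. Hence
$$\mathbb E\|e_t\|\le\sqrt2\,\sigma/b+2\delta\sigma\le2\sigma/b.$$

*Descent.* The curvature bound and the convexity of $h$ give
$$F(x_{t+1})-F(x_t)\le\eta\big[\langle\nabla f(x_t),v_t-x_t\rangle+h(v_t)-h(x_t)\big]+\tfrac12\eta^2\bar LD.$$
Since $v_t\in\operatorname{LMO}(g_t)$, the bracket is at most $-\mathcal G(x_t)+D\|e_t\|$. Summing over $t$ and taking expectations,
$$\mathbb E\,\mathcal G(\widehat x)\le\frac\Delta{\eta T}+\frac{2\sigma D}b+\frac{\sigma D}{2b}\le\varepsilon.$$

*Cost.* Since $\Delta\ge\varepsilon$, we have $T\ge1/\eta\ge b$. The number of bursts is therefore at most
$$\lceil T/b\rceil b^2+Tb(m+2)\le Tb(m+4).$$
Each burst uses $B\ge2$ transitions and at most two evaluations. From (4), $b=O(\sigma D/\varepsilon)$, $B=O(m\tau)$, and $T=O(D\Delta\bar L/\varepsilon^2)$. Thus $N_\varepsilon=O(m^2\tau\sigma D^2\Delta\bar L/\varepsilon^3)$. It remains to substitute the value of $r$, together with $W=O(m^3)$ and $m=O(\log(2\sigma D/\varepsilon))$. ∎

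### C.2 Proof of Theorem 5.4

There are $J=\lfloor\log N\rfloor^6$ tuples $(b,m,B,1/r,1/\eta,T)$ of powers of two in $[2,N]$. Put $N'=\lfloor N/(2J)\rfloor$. Run Algorithm 1 from $x_0$ for each tuple that has $\eta\le r$ and needs at most $N'$ transitions. The runs follow one another on the same trajectory.

Next, deploy each output $x^j$ for $N'$ steps, and let $\bar g_j$ be the average of $H(x^j;z)$ over those steps. Compute the gap of $x^j$ with $\bar g_j$ in place of $\nabla f(x^j)$. Return the candidate with the smallest computed gap, or $x_0$ if there is no candidate.

The hypothesis gives $N'\ge JN_\varepsilon$. Every entry of the tuned tuple lies in $[2,N_\varepsilon]$, because $1/r\le1/\eta\le T$. So the tuned run is among the candidates, and Theorem 5.3 applies to it from any starting state.

During validation, two centered samples at lag $k$ have expected inner product at most $2\sigma^22^{-\lfloor k/\tau\rfloor}$. Summing over lags gives
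$$\mathbb E\|\bar g_j-\nabla f(x^j)\|^2\le9\sigma^2\tau/N'.$$
Each computed gap is within $D\|\bar g_j-\nabla f(x^j)\|$ of the true one. The returned point therefore has expected gap at most $\varepsilon+6\sigma D\sqrt{J\tau/N'}$. This is at most $2\varepsilon$, since $N_\varepsilon\ge Bb^2\ge50\tau\sigma^2D^2/\varepsilon^2$. ∎

## Appendix D. Proof of the Lower Bound

In this appendix $C$ denotes an absolute constant that may change between occurrences. Constants written $C(j)$ or $C(p)$ depend only on their argument. Taking $c$ small in the theorem makes $\varepsilon$ as small as needed. Set
$$\gamma=32\varepsilon,\qquad\tau_0=\lfloor\tau/3\rfloor,\qquad M=\lceil\varepsilon^{-9}\rceil,\qquad d=\lceil12\log(1/\varepsilon)\rceil.$$
An absolute constant $C_0\ge1$ is fixed in Lemma D.1. A scale $\lambda$ is chosen in Section D.2 so that
$$C_0\gamma\le\lambda\le1/24.\tag{9}$$
Put $\mu=\sqrt{C_0\gamma\lambda}$ and $K=\lfloor(24\mu)^{-2}\rfloor$. Then $\gamma\le\mu\le\lambda$ and $1\le K\le\gamma^{-2}$.

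### D.1 The Objective

A decision is $x=(u,y)$, where $y=\lambda(a,w)$ and $a,w\in\mathbb R^d$. Let $x_0=0$ and
$$\mathcal X=\big\{(u,\lambda a,\lambda w):\ u\in\mathbb R_+^{KM},\ \ \|u\|,\|\lambda a\|,\|\lambda w\|\le\tfrac14\big\}.$$
This set has diameter less than $1$.

A maximal $1$-separated subset of the ball of radius $2$ in $\mathbb R^d$ has at least $2^d\ge KM$ points, by comparison of volumes. Call its points *codewords*, and choose disjoint sets $\mathcal C_0,\dots,\mathcal C_{K-1}$ of $M$ codewords each. Split the coordinates of $u$ into blocks $I_1,\dots,I_K$ of size $M$. The *secrets* are independent uniform elements
$$\alpha_k,\theta_k\in\mathcal C_k\quad(0\le k<K),\qquad i_k\in I_k\quad(1\le k\le K).$$
Write $q_k=u_{i_k}/\mu$, with the conventions $q_0=2$ and $q_{K+1}=0$.

The objective will act as follows. Once $q_1,\dots,q_k$ are large, it attracts $a$ to $\alpha_k$. This activates a weak attraction of $w$ to $\theta_k$, which is observable only through the chain. When $w$ reaches $\theta_k$, the gradient reveals $i_{k+1}$.

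Fix smooth nondecreasing functions $\Gamma$ and $\Phi$ on $\mathbb R$. Let $\Gamma=0$ on $(-\infty,1]$ and $\Gamma=1$ on $[2,\infty)$. Let $\Phi(t)=t$ for $t\le2$, and let $\Phi$ be constant on $[3,\infty)$. On $\mathbb R^d$ define
$$\rho(v)=\sqrt{1+\|v\|^2},\qquad\rho_\theta(v)=\rho(v-\theta)-\rho(v),\qquad\chi(v)=1-\Gamma(16\|v\|^2).$$
Then $|\rho_\theta|\le2$ for every codeword $\theta$. Also $\chi=1$ on $\{\|v\|\le1/4\}$, and the support of $\chi$ lies in $\{\|v\|<1/2\}$. Define
$$\begin{aligned}E_k(q)&=\Gamma(q_k)\,\Gamma\Big(2-\sum_{j>k}\Gamma(2q_j)^2\Big),\\ \Psi(q)&=\sum_{k=1}^K\big[\Gamma(4q_k)+\Gamma(q_{k+1})\big]\Phi(q_k),\\ U(q,a,w)&=A_1\rho(w)+A_2\rho(a)-A_3\Psi(q)+\sum_{k=0}^{K-1}E_k(q)\big[A_2\rho_{\alpha_k}(a)-\chi(w-\theta_k)\Phi(q_{k+1})\big],\\ V(a,w)&=\sum_{k=0}^{K-1}\chi(a-\alpha_k)\,\rho_{\theta_k}(w).\end{aligned}$$
The absolute constants $A_1,A_2,A_3$ are chosen large, in that order, in the next proof. The summands of $V$ have disjoint supports. Hence $|V|\le2$, and the $j$-th derivative of $V$ has operator norm at most $C(j)$.

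Let $\widetilde V$ be any smooth function satisfying, everywhere,
$$|\widetilde V|\le2,\qquad\|\nabla\widetilde V-\nabla V\|\le1/A_1.\tag{10}$$
Define
$$f_0(x)=\gamma\lambda\,U(q,a,w),\qquad f(x)=f_0(x)+\gamma\lambda A_1\widetilde V(a,w).$$

**Lemma D.1.** The constants can be chosen so that:

- (a) $\nabla f_0$ is $1$-Lipschitz on $\mathcal X$, and $f(0)-\min_{\mathcal X}f\le1$;
- (b) $\mathcal G(x)\ge\gamma/8$ at every $x\in\mathcal X$ with $q_K\le1/4$.

*Proof.* We first bound the last sum in $U$. If $E_k$ or any of its derivatives is nonzero at $q$, then $q_k>1$. In that case every $E_j$ with $j<k$ vanishes near $q$. So at most one summand contributes at any point.

Write $\Sigma=\sum_{j>k}\Gamma(2q_j)^2$. Only the region $\Sigma\le1$ matters for $E_k$. There $\|\nabla\Sigma\|\le C\sqrt\Sigma\le C$, and the Hessian of $\Sigma$ is diagonal and bounded. It follows that the last sum in $U$, its gradient, and its Hessian are bounded on $\{q\ge0\}$ by $C(A_2+1)$.

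*(b)* Let $\bar f=U+A_1\widetilde V$. We claim that one of the following holds.

- (i) $\partial\bar f/\partial q_k\le-1$ for some $k\in\{1,\dots,K\}$.
- (ii) For $v=a$ or $v=w$, there is a codeword $\theta\ne v$ such that $\langle\nabla_v\bar f,e\rangle\ge1$, where $e=(v-\theta)/\|v-\theta\|$.

All partial derivatives of $\Psi$ are nonnegative. Moreover $\partial_k\Psi\ge1$ if $q_k\in[1/2,2]$, or if $q_k<1/2$ and $q_{k+1}>2$. In either case (i) holds, provided $A_3\ge C(A_2+1)+1$.

Otherwise there is $k\in\{0,\dots,K-1\}$ with $q_j>2$ for $1\le j\le k$ and $q_j<1/2$ for $j>k$. Near such a point $E_k=1$ and all other $E_j$ vanish, so
$$U=A_1\rho(w)+A_2\rho(a-\alpha_k)-A_3\Psi(q)-\chi(w-\theta_k)\Phi(q_{k+1}).$$
The radial derivative of $\rho$ is at least $1/5$ at radius $1/4$ or more. There are three cases.

1. Suppose $\|a-\alpha_k\|\ge1/4$. Then (ii) holds for $a$ and $\alpha_k$, provided $A_2/5\ge A_1\sup\|\nabla V\|+2$.
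2. Suppose $\|a-\alpha_k\|<1/4$ and $\|w-\theta_k\|\ge1/4$. Then $\rho(w)+V=\rho(w-\theta_k)$ locally. By (10), (ii) holds for $w$ and $\theta_k$, provided $A_1/5\ge\sup\|\nabla\chi\|+2$.
3. Suppose both distances are less than $1/4$. Then $\chi(w-\theta_k)=1$, and (i) holds for $q_{k+1}$.

This proves the claim and fixes $A_1,A_2,A_3$.

Under (i), let $g$ be the positive part of $-\nabla_uf$. Then $\|g\|\ge\gamma\lambda/\mu\ge\gamma$. The vector $g$ is supported on coordinates $i_k$ with $q_k\le3$, so
$$\langle g,u\rangle\le3\mu\sqrt K\,\|g\|\le\|g\|/8.$$
The point $u'=g/(4\|g\|)$ is feasible. Since $u\ge0$,
$$\langle\nabla_uf,u-u'\rangle\ge-\langle g,u\rangle+\|g\|/4\ge\gamma/8.$$

Under (ii), replace the block $\lambda v$ by $\lambda\theta-e/8$. This is feasible because $2\lambda+1/8\le1/4$. The old block minus the new one is $(\lambda\|v-\theta\|+1/8)e$, and the gradient of $f$ in this block is $\gamma\nabla_v\bar f$. The gap is again at least $\gamma/8$.

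*(a)* The Hessian of $\Psi$ is tridiagonal with bounded entries, so $\|\nabla^2U\|\le C$. Since $\mu\le\lambda$, we get $\|\nabla^2f_0\|\le C\gamma\lambda/\mu^2=C/C_0$. Also $f(0)-\min f\le C\gamma\lambda K\le C/C_0$. Choose $C_0$ large. ∎

### D.2 The Kernels

Let $g(y)=\gamma A_1\nabla V(y/\lambda)\in\mathbb R^{2d}$, so that $\|g(y)\|\le C\gamma$. For a vector $g$ of this size, put $\beta=\sqrt{8d}\,g$. For small $\varepsilon$ we have $\|\beta\|\le1/2$.

Let $\mathcal D_g$ be the law on $\{\pm1/\sqrt{8d}\}^{2d}$ with mass function
$$2^{-2d}\prod_i(1+\beta_i\operatorname{sign}\zeta_i).$$
Under this law $\zeta$ has mean $g$ and norm $1/2$. Bounding relative entropy by $\chi^2$-divergence in each coordinate gives
$$\mathrm{KL}(\mathcal D_g\,\|\,\mathcal D_{g'})\le\sum_i\frac{(\beta_i-\beta_i')^2}{1-\beta_i'^2}\le11d\,\|g-g'\|^2.\tag{11}$$
Likewise, the Fisher information along a curve $g(s)$ equals $\sum_i\dot\beta_i^2/(1-\beta_i^2)\le11d\|\dot g\|^2$.

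In both constructions below, the state contains a vector $\zeta$, and
$$H(x;z)=\nabla f_0(x)+(0,\zeta).$$
The initial state is fixed and does not depend on the secrets. We will check that $\mathbb E_{\pi_x}\zeta=\gamma A_1\nabla\widetilde V(y/\lambda)$. Together with Lemma D.1(a), this gives Assumption 3.2 with $L=\sigma=1$.

**Construction I (finite $p$).** The state is $\zeta$ alone. With probability $1/\tau_0$ it is redrawn from $\mathcal D_{g(y)}$, and otherwise it is kept. Then $\pi_x=\mathcal D_{g(y)}$, so we take $\widetilde V=V$. The mixing time is at most $2\tau_0\le\tau$.

The mass function of $\mathcal D_g$ is affine in each $\beta_i$, and each of its mixed partial derivatives has total variation norm at most $1$. Along a chord, $\|\partial_s^j\beta\|_1\le C(j)d\gamma\lambda^{-j}$. Since $d\gamma\le1$, the chain rule gives
$$\|\partial_s^kP_s\|\le\vartheta\lambda^{-k}\quad(1\le k\le p),\qquad\vartheta:=C(p)\,d\gamma/\tau_0.$$
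The Fisher information of a transition is at most $1/\tau_0$ times that of $\mathcal D_g$. It is therefore at most $Cd\gamma^2/(\tau_0\lambda^2)\le\vartheta\lambda^{-2}$, after enlarging $C(p)\ge1$.

For small $\varepsilon$ we have $\vartheta\le24^{-p}$. Assumption 3.4 then holds with
$$\lambda=\vartheta^{1/p}/\kappa\le1/24.\tag{12}$$

**Construction II (analytic).** The state is $(Y_1,\dots,Y_{\tau_0},\zeta)$ with $Y_j\in\mathbb R^{2d}$. Write $\bar Y$ for the average of the $Y_j$. A transition has two steps.

1. With probability $1/\tau_0$, redraw $\zeta$ from $\mathcal D_{g(\bar Y)}$.
2. Discard the oldest $Y_j$, and append an independent draw from $\mathcal N(y,\kappa^{-2}I)$.

Two copies driven by the same randomness have equal windows after $\tau_0$ steps, and they coalesce at the next redraw. Since $(1-1/\tau_0)^{2\tau_0}<1/4$, the mixing time is at most $3\tau_0\le\tau$.

Only the Gaussian draw depends on $x$. Along a chord from $y$ to $y'$, the $k$-th derivative of its density equals the density times $(\kappa\|y'-y\|)^k\mathrm{He}_k(Z)$. Here $Z$ is standard normal, and the Hermite polynomial satisfies $\mathbb E\,\mathrm{He}_k(Z)^2=k!$. So Assumption 3.4 holds with $p=\infty$, and hence with every $p$. The likelihood ratios are ratios of Gaussian densities and do not involve the secrets.

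In stationarity $\bar Y\sim\mathcal N(y,(\kappa^2\tau_0)^{-1}I)$ and $\mathbb E\zeta=\mathbb Eg(\bar Y)$. We therefore take $\widetilde V$ to be the convolution of $V$ with $\mathcal N(0,(\kappa^2\lambda^2\tau_0)^{-1}I)$. Since $\nabla V$ is $C$-Lipschitz, (10) holds for
$$\lambda=C_1\kappa^{-1}\sqrt{d/\tau_0}\tag{13}$$
with an absolute constant $C_1\ge1$. We have $\lambda\le1/24$ whenever $\kappa^2\tau\ge C\log(1/\varepsilon)$.

In both constructions,
$$\lambda\ge\sqrt{\gamma/(\kappa^2\tau)}\ge\gamma/\sqrt{32c}\ge C_0\gamma$$
for small $c$. This completes the verification of (9).

### D.3 The Information Bound

Let $N_*=\lfloor c_1\tau_0/(d\gamma^2)\rfloor$, where $c_1\le1$ is a small absolute constant.

**Lemma D.2.** In either construction, the output of any algorithm with budget $N\le KN_*/2$ satisfies $q_K\le1/4$ with probability at least $3/8$. The probability includes the draw of the secrets.

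*Proof.* Fix the internal randomness of the algorithm. An evaluation of $H$ at $x$ is equivalent to an evaluation of $\nabla f_0(x)$.

Let $f_0^{[k]}$ be $f_0$ with $q_{k+1},\dots,q_K$ replaced by zero. Because $\Phi(0)=0$, this function involves only the secrets
$$i_1,\dots,i_k,\qquad\alpha_0,\dots,\alpha_k,\qquad\theta_0,\dots,\theta_{k-1}.$$
Let $V^{[k]}$ consist of the summands of $V$ with index at most $k$, and let $V^{[-1]}=0$.

*An ideal experiment.* Keep a stage counter $k$, initially $0$, and answer the algorithm as follows.

- A deployment uses $V^{[k]}$ in place of $V$.
- An evaluation at $x$ first increases $k$ by one if $\|w-\theta_k\|<1/2$. It then returns $\nabla f_0^{[k]}(x)$.

The experiment stops if the counter reaches $K$.

Call an action issued at stage $k$ *premature* if one of the following holds for some $j>k$.

- It is an evaluation or the output, and $q_j>1/4$.
- It is a deployment, and the argument $\lambda(a,w)$ that a redraw would pass to $g$ has $\|a-\alpha_j\|<1/2$.

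That argument is $y$ in Construction I and $\bar Y$ in Construction II. In both cases it is determined by the transcript.

*The real and ideal experiments agree until a premature action.* For deployments this follows from the support of $\chi$. Consider an evaluation with $q_j\le1/4$ for all $j>k$. The factors $\Gamma(q_j)$, $\Gamma(2q_j)$, and $\Gamma(4q_j)$ with $j>k$ vanish together with their derivatives. The only remaining dependence on these coordinates is through $E_k\chi(w-\theta_k)\Phi(q_{k+1})$. Hence $\nabla f_0=\nabla f_0^{[k]}$ if $\|w-\theta_k\|\ge1/2$, and $\nabla f_0=\nabla f_0^{[k+1]}$ otherwise.

*Premature actions are rare.* The ideal experiment does not use $i_j$ or $\alpha_j$ before stage $j$. Actions issued earlier are therefore independent of these secrets. A feasible $u$ has at most $\mu^{-2}$ coordinates above $\mu/4$, and any point is at distance less than $1/2$ from at most one codeword. A union bound shows that a premature action occurs with probability at most
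$$(2N+1)K\mu^{-2}/M\le1/8.$$
Here we used $K,\mu^{-2}\le\gamma^{-2}$ and $N\le\tau\gamma^{-4}\le\varepsilon^{-1}\gamma^{-4}$.

*Each stage is slow.* Call a stage *short* if it ends after fewer than $N_*$ deployments. Condition on the transcript at the start of stage $k$ and on all secrets except $\theta_k$. The ideal experiment has not yet used $\theta_k$, so $\theta_k$ is still uniform.

Continue with the counter frozen at $k$, until $N_*$ further deployments have been made or the algorithm stops. The probability that the stage is short equals the probability that this frozen run makes an evaluation with $\|w-\theta_k\|<1/2$.

Compare the frozen run with the run that uses $V^{[k-1]}$ in place of $V^{[k]}$. Evaluations receive the same answers in both. By convexity and (11), each deployment contributes at most $Cd\gamma^2/\tau_0$ to the relative entropy. For small $c_1$, the chain rule bounds the relative entropy between the two transcripts by $1/32$, for every $\theta_k$. By Pinsker's inequality their total variation distance is at most $1/8$.

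The second transcript is independent of $\theta_k$. It therefore contains such an evaluation with probability at most $N/M\le1/8$. So each stage is short with probability at most $1/4$.

*Conclusion.* The expected number of short stages is at most $K/4$. Reaching stage $K$ with at most $KN_*/2$ deployments requires at least $K/2$ short stages. By Markov's inequality this has probability at most $1/2$.

With probability at least $3/8$, the ideal run therefore has no premature action and ends before stage $K$. On this event its output has $q_K\le1/4$, and under the natural coupling the real run coincides with it. ∎

### D.4 Proof of Theorem 5.5

Suppose $N\le KN_*/2$. By Lemmas D.1 and D.2, the expected gap, averaged over the secrets, is at least
$$\frac38\cdot\frac\gamma8=\frac32\,\varepsilon.$$
Hence some fixed choice of the secrets has expected gap greater than $\varepsilon$. Its dimension $KM+2d$ is polynomial in $1/\varepsilon$.

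The threshold $KN_*/2$ is at least a constant multiple of $\tau/(d\lambda\varepsilon^3)$. Substituting (12) and (13) gives, respectively, constant multiples of
$$\frac{\kappa\tau\,(\tau/\varepsilon)^{1/p}}{d^{1+1/p}\,\varepsilon^3}\qquad\text{and}\qquad\frac{\kappa\tau^{3/2}}{d^{3/2}\,\varepsilon^3}.$$

For $p=\infty$, use Construction II. Its likelihood ratios carry no information about the secrets, so supplying them changes nothing.

For finite $p$ and $\kappa^2\tau\ge C\log(1/\varepsilon)$, use whichever construction gives the larger bound. For finite $p$ and $\kappa^2\tau<C\log(1/\varepsilon)$, we have $\sqrt\tau\le(\tau/\varepsilon)^{1/p}$ once $\varepsilon$ is small, so Construction I suffices.

Since $d=O(\log(1/\varepsilon))$ and $1+1/p\le3/2$, the theorem follows. ∎
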